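# Convex Stochastic Duality and the Smallest Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

Evstigneev and Flåm proved that the resource constraints in a finite-horizon stochastic Gale model admit Lagrange multipliers in $L_1$. They assume convexity, a finite optimal value, a Slater condition, the possibility of inactivity and of switching on observed events, and continuity of the objective under switching on unlikely events. We give a short proof under the same assumptions, using only the Hahn–Banach and Radon–Nikodym theorems. The idea is to select a multiplier of least total mass, which turns out to be countably additive. No Yosida–Hewitt decomposition, regularization or biting lemma is required.

*Keywords:* stochastic optimization, convex duality, integrable Lagrange multipliers, Hahn–Banach theorem, Gale model

*Mathematics Subject Classification:* 90C15, 90C46, 46A22, 91B62

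## 1. Introduction

Consider a concave stochastic optimization problem with almost sure inequality constraints in $L_\infty$. Under a Slater condition, the Kuhn–Tucker theorem supplies multipliers for these constraints, but only as finitely additive measures. To serve as random prices, they must be represented by integrable functions. This note concerns the theorem of Evstigneev and Flåm [6, Theorem 2.1] that such prices exist in a stochastic version of Gale's economic model.

The classical method originates with Dubovitskii and Milyutin [4]; for its stochastic versions see [1], [9]. One takes an arbitrary multiplier and splits it, by the Yosida–Hewitt theorem [12], into an integrable part and a singular part concentrated on events of arbitrarily small probability. By altering programs on those events, one shows that the singular part can be discarded. The recent treatments of related problems by Pennanen and Perkkiö [8] and by Evstigneev, Vanaei and Zhitlukhin [7] also rest on such a decomposition. The proof in [6] avoids it by introducing a sequence of regularized problems. Their multipliers are shown to be integrable and bounded in $L_1$. The biting lemma and the Dunford–Pettis theorem yield a limit, and two further approximations show that this limit is a multiplier for the original problem.

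We show that, under the assumptions of [6], a properly chosen multiplier needs no correction at all. The Hahn–Banach theorem provides a linear minorant of a sublinear function that touches it at any one prescribed point. We use this freedom to make the total mass of the multiplier as small as possible. Countable additivity then follows from a single inequality, (8) below.

The proof has three steps. The first proves the Kuhn–Tucker theorem, with the point of contact prescribed. The third is the usual passage from measures to densities. Both earlier methods need these two ingredients as well. All their remaining work, including the decomposition or compactness theorems, is replaced by the second step.

Several ideas are borrowed. Switching a program to a safe mode on an unlikely event is a standard device, and our version is adapted from the second step of the proof in [6]. Deriving multipliers from a sublinear function is also classical; see, e.g., Simons [11]. Multipliers of minimum norm are familiar in sensitivity analysis [2]. The mechanism behind (8) appears in Schmeidler's observation [10] that the core of a game continuous at the grand coalition consists of countably additive measures. Cheridito, Kupper and Tangpi [3, Proposition 1.1] use the Hahn–Banach theorem in a related way, under a continuity condition making every subgradient countably additive. In our problem some multipliers may fail to be countably additive (Remark 3.2), so a selection is necessary. Our contribution is the observation that selecting by least mass suffices.

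Section 2 states the model, the theorem and the tools. Section 3 contains the proof.

## 2. The problem and the result

We keep the setting of [6]. A probability space $(\Omega,\mathcal F,P)$ carries a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T\subseteq\mathcal F$. The spaces $L_1(t)$ and $L_\infty(t)$ consist of the $\mathcal F_t$-measurable random vectors in $R^d$ that are, respectively, integrable and essentially bounded. Their nonnegative cones are $\mathcal P_t$ and $\mathcal X_t$. Random vectors are ordered coordinatewise, up to null sets. We write $e=(1,\dots,1)\in R^d$, and $\chi_\Gamma$ for the indicator of $\Gamma$.

The data are an initial stock $y_0\in\mathcal X_0$ and, for $t=1,\dots,T$, a convex set $Z_t\subseteq\mathcal X_{t-1}\times\mathcal X_t$ and a concave functional $F_t:Z_t\to R$. A *program* is an element $z=\{(x_{t-1},y_t)\}_{t=1}^T$ of $Z=Z_1\times\dots\times Z_T$. It is *feasible* if

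$$y_t\ge x_t,\qquad t=0,\dots,T-1. \tag{1}$$

The problem reads:

**(P)** Maximize $F(z)=\sum_{t=1}^T F_t(x_{t-1},y_t)$ over the feasible programs.

Its value $\sup(\mathbf P)$ need not be attained. The hypotheses are the following, with $t=1,\dots,T$ in (A.1), (A.2) and (A.4).

**(A.1)** The set $Z_t$ contains $(0,0)$.

**(A.2)** The set $Z_t$ contains $\chi_\Gamma v'+(1-\chi_\Gamma)v$ whenever $v,v'\in Z_t$ and $\Gamma\in\mathcal F_{t-1}$.

**(A.3)** For some constant $\delta>0$, some program $\mathring z$ satisfies $\mathring y_t-\mathring x_t\ge\delta e$ for $t=0,\dots,T-1$, where $\mathring y_0=y_0$.

**(A.4)** For fixed $v,v'\in Z_t$, the value $F_t(\chi_\Gamma v'+(1-\chi_\Gamma)v)$ tends to $F_t(v)$ as $P(\Gamma)\to0$, $\Gamma\in\mathcal F_{t-1}$.

**Theorem 2.1** (Evstigneev and Flåm). *Suppose that (A.1)–(A.4) hold and $\sup(\mathbf P)<\infty$. Then one can find $p_t\in\mathcal P_t$, $t=0,\dots,T-1$, such that every program $z$ satisfies*

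$$F(z)+\sum_{t=0}^{T-1}Ep_t(y_t-x_t)\le\sup(\mathbf P). \tag{2}$$

For any $p_t\in\mathcal P_t$, the sum in (2) is nonnegative on feasible programs. The theorem therefore says that the Lagrangian dual of (**P**), posed in $L_1$, has a solution and that there is no duality gap.

We use two textbook facts. The first is the Radon–Nikodym theorem [5, III.10.2]: a finite nonnegative measure on $\mathcal F_t$ vanishing on the $P$-null sets has a nonnegative, integrable, $\mathcal F_t$-measurable density. The second is the following.

**Lemma 2.2** (Hahn–Banach). *Let $U$ be a real vector space and let $q:U\to R$ be sublinear, i.e., $q(u+u')\le q(u)+q(u')$ and $q(\alpha u)=\alpha q(u)$ for $\alpha>0$. For each $w\in U$, there is a linear functional $\pi\le q$ with $\pi(w)=q(w)$.*

This is the extension theorem [5, II.3.10] applied to the functional $\alpha w\mapsto\alpha q(w)$ on the span of $w$. That functional is dominated by $q$ because $0=q(0)\le q(w)+q(-w)$.

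## 3. Proof of the main theorem

Put $U=L_\infty(0)\times\dots\times L_\infty(T-1)$ and $\mathbf 1=(e,\dots,e)\in U$. The zero program is feasible, so $\sup(\mathbf P)$ is finite. Define the *balance* and the *loss* of a program by

$$b(z)=(y_t-x_t)_{t=0}^{T-1}\in U,\qquad c(z)=\sup(\mathbf P)-F(z).$$

Then $b$ is affine, $c$ is convex, and $b(z)\ge0$ implies $c(z)\ge0$.

**1st step: choice of the multiplier.** Say that a pair $(\lambda,z)\in(0,\infty)\times Z$ *covers* $u\in U$ if $\lambda b(z)\ge u$. By (A.3), every $u$ is covered by $(\lambda,\mathring z)$ for large $\lambda$. Set

$$q(u)=\inf\{\lambda c(z):\ (\lambda,z)\text{ covers }u\}. \tag{3}$$

Let $(\lambda,z)$ cover $u$, let $(\lambda',z')$ cover $u'$, and put $z''=(\lambda z+\lambda'z')/(\lambda+\lambda')\in Z$. Then $(\lambda+\lambda',z'')$ covers $u+u'$, and

$$(\lambda+\lambda')c(z'')\le\lambda c(z)+\lambda'c(z'). \tag{4}$$

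When $u'=-u$, the program $z''$ is feasible, so (4) gives $q(u)\ge-\lambda'c(z')$. Thus $q$ is finite, and (4) shows that it is subadditive. By its definition, $q$ is also positively homogeneous and nondecreasing.

Lemma 2.2 with $w=-\mathbf 1$ gives a linear functional $\pi$ on $U$ such that

$$\pi\le q,\qquad \pi(-\mathbf 1)=q(-\mathbf 1). \tag{5}$$

This functional is nonnegative, because $u\le0$ implies $\pi(u)\le q(u)\le q(0)=0$. Since $(1,z)$ covers $b(z)$, we also have

$$\pi(b(z))\le c(z),\qquad z\in Z. \tag{6}$$

**2nd step: unlikely events have small mass.** Fix $t\in\{0,\dots,T-1\}$ and events $\Gamma_n\in\mathcal F_t$ with $P(\Gamma_n)\to0$. Let $u^n\in U$ have the component $\chi_{\Gamma_n}e$ at date $t$ and zero components at all other dates. We claim that

$$\pi(u^n)\to0. \tag{7}$$

Take any pair $(\lambda,z)$ covering $-\mathbf 1$. Let $z^n$ be obtained from $z$ by multiplying each $(x_{j-1},y_j)$ with $j>t$ by $1-\chi_{\Gamma_n}$; that is, activity stops at date $t$ if $\Gamma_n$ occurs. For these $j$ we have $\Gamma_n\in\mathcal F_{j-1}$. Hence $z^n\in Z$ by (A.1) and (A.2), and $c(z^n)\to c(z)$ by (A.4).

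The balance changes only on $\Gamma_n$ and only at dates $j\ge t$. There it becomes nonnegative: it equals $y_t$ for $j=t$ and $0$ for $j>t$. So $(\lambda,z^n)$ covers $u^n-\mathbf 1$, and (5) yields

$$0\le\pi(u^n)=\pi(u^n-\mathbf 1)-q(-\mathbf 1)\le\lambda c(z^n)-q(-\mathbf 1). \tag{8}$$

Consequently, $\limsup_n\pi(u^n)\le\lambda c(z)-q(-\mathbf 1)$. By (3), the infimum of the right-hand side over the pairs covering $-\mathbf 1$ is zero. This proves (7).

**3rd step: densities.** Write $\pi(u)=\sum_{t=0}^{T-1}\sum_{i=1}^d\pi_t^i(u_t^i)$, where $\pi_t^i$ is a nonnegative linear functional on the essentially bounded $\mathcal F_t$-measurable scalar functions. The set function $\Gamma\mapsto\pi_t^i(\chi_\Gamma)$ on $\mathcal F_t$ is finitely additive and vanishes on null sets. If $\Gamma_n\downarrow\emptyset$, then $0\le\pi_t^i(\chi_{\Gamma_n})\le\pi(u^n)\to0$ by (7). It is therefore a finite measure and has an integrable $\mathcal F_t$-measurable density $p_t^i\ge0$.

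The equality $\pi_t^i(f)=Ep_t^if$ holds for simple $f$. It extends to all bounded $\mathcal F_t$-measurable $f$, because both sides are monotone and, for every $\epsilon>0$, there is a simple $g$ with $g\le f\le g+\epsilon$. Thus $\pi(u)=\sum_tEp_tu_t$ with $p_t=(p_t^1,\dots,p_t^d)\in\mathcal P_t$, and (6) is exactly (2). ∎

**Remark 3.1.** Call a nonnegative linear functional $\rho$ on $U$ a *multiplier* if it satisfies (6), and call $\rho(\mathbf 1)$ its *mass*. If $\rho$ is a multiplier and $(\lambda,z)$ covers $u$, then $\rho(u)\le\lambda\rho(b(z))\le\lambda c(z)$. Hence $\rho\le q$, and in particular $\rho(\mathbf 1)\ge-q(-\mathbf 1)$. So (5) describes precisely the multipliers of least mass. Under the hypotheses of Theorem 2.1, the proof shows that all of them are represented by integrable functions.

The least mass is the marginal value of a uniform increase in resources. Indeed, let $S(\epsilon)$ be the optimal value when (1) is relaxed to $y_t+\epsilon e\ge x_t$. Substituting $\lambda=1/\epsilon$ in (3) gives

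$$\sum_{t=0}^{T-1}Ep_te=-q(-\mathbf 1)=\sup_{\epsilon>0}\frac{S(\epsilon)-S(0)}{\epsilon}.$$

**Remark 3.2.** The equality in (5) cannot be dropped. Let $\Omega=\{1,2,\dots\}$ with $P(\{k\})=2^{-k}$, and take $T=2$, $d=1$, $y_0=1$. Let $\mathcal F_0$ be trivial and let $\mathcal F_1=\mathcal F_2=\mathcal F$ consist of all subsets of $\Omega$. Put

$$Z_1=\{(0,a):a\in[0,1]\text{ a constant}\},\quad F_1(0,a)=-a,\quad Z_2=\{(0,0)\},\quad F_2=0.$$

Then (A.1)–(A.4) hold, $\sup(\mathbf P)=0$, $b(z)=(1,a)$ and $c(z)=a$. For any Banach limit $\mathrm{LIM}$, the functional $\rho(u_0,u_1)=\mathrm{LIM}_k\,u_1(k)$ is a multiplier. It has no integrable representation, since it has mass one and gives zero mass to every point.
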